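# Attaining random correlation matrices with prescribed marginals, and an entropy threshold for binary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what proportion of the $d\times d$ correlation matrices can be realized by a random vector with prescribed marginal distributions. To each distribution we attach an index defined through mutual information. Suppose that the standardized marginals have uniformly bounded moments of each order and indices at least a constant greater than $1/2$. We prove that a uniformly distributed correlation matrix is then realized exactly with probability $1-O(d^{-K})$ for every $K$. The same holds under the density proportional to $\det(R)^{\eta-1}$ for fixed $\eta>0$. The marginals may be unequal, skewed, discrete or continuous. For identical Bernoulli($p$) marginals the index is the entropy and the condition is sharp: the proportion tends to one if the entropy exceeds $1/2$ nat, and to zero if it is less. The transition occurs at $\min(p,1-p)=0.1997\ldots$

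*Keywords:* Correlation matrix; Given marginals; Onion method; Mutual information; Binary variables

## 1. Introduction

Ghosh and Henderson [1] devised the onion method to study a basic task of simulation, that of building a random vector with given marginals and a given correlation matrix. They drew the matrix uniformly and found that the usual construction, a transformed normal vector, fails for a proportion of matrices that grows rapidly with the dimension $d$. Lewandowski, Kurowicka and Joe [2], continuing [3], extended the method to densities proportional to $\det(R)^{\eta-1}$ and explained it through elliptical distributions. Such experiments test one construction. They leave open how often *any* vector with the required properties exists.

Exact answers are known in special cases. Chaganty and Joe [4] studied the correlation matrices of binary variables, which for fair coins form the cut polytope [5]. With uniform marginals every correlation matrix is attainable for $d\le9$ [6], but not for $d\ge12$ [7]. Avis, Devroye and Deza [8] showed that the cut polytope contains at least a proportion $(2/\pi)^{d(d-1)/2}$ of all correlation matrices, and the recent preprint [9] shows that this proportion tends to one. Multiplication by a common random scale extends that result to identical symmetric marginals. It does not reach skewed marginals or marginals of different shapes.

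We treat these cases by means of an index $\kappa(F)$. If the standardized marginals have uniformly bounded moments of each order and $\inf\kappa>1/2$, then for fixed $\eta$ all but a proportion $O(d^{-K})$ of the matrices are attainable, for every $K$ (Theorem 1). This covers, for instance, any combination of normal variables, uniform variables and binary variables with success probabilities in $[0.2,0.8]$. For binary variables $\kappa$ is the entropy. If the success probabilities stay away from 0 and 1 and the average entropy stays below a constant less than $1/2$, only an exponentially small proportion is attainable (Theorem 2).

The proof restricts the elliptical density of an onion step to the support of the marginals. Weighting points of the cube and examining the sign of a separating quadratic form also appear in [9]. Our second moment calculation is of the kind used for perceptrons [10] and spiked matrices [11], and our diagram bounds are related to those for graph matrices [12]. Two difficulties are absent for fair coins. Whole marginal distributions must be matched, and skewness gives the natural weights a bias that does not vanish as $d$ grows.

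Section 2 introduces the index. Section 3 constructs a random measure from the onion method, and Section 4 computes its moments. The two theorems are proved in Section 5, and Section 6 concludes.

## 2. Attainable correlation matrices and the information index

Marginals are standardized to mean 0 and variance 1, and logarithms are natural.

**Definition 1** (*Attainable matrix*). A correlation matrix $R$ is attainable with marginals $F_1,\dots,F_d$ if $R=E\,XX^T$ for some vector $X$ with $X_i\sim F_i$. The set of such matrices is denoted by $\mathcal A(F_1,\dots,F_d)$.

**Definition 2** (*Information index*). Let $g(\rho)=1-\sqrt{1-\rho^2}$, and let $I$ denote mutual information. Then
$$\kappa(F)=\inf\frac{I(X;X')}{g(E\,XX')},$$
where the infimum is over pairs with $X\sim F$, $X'\sim F$ and $E\,XX'\ne0$.

**Lemma 1.** *The standardized Bernoulli($p$) distribution has index $H(p)=-p\log p-(1-p)\log(1-p)$.*

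**Proof.** The joint law is determined by its correlation $\rho$, so the information is a function $I(\rho)$, with $I(0)=I'(0)=0$ and $I(1)=H(p)$. Put $\gamma^2=1/(p(1-p))-4\ge0$. Differentiating twice gives
$$I''(\rho)=\frac1{(1-\rho^2)\{1+\gamma^2\rho/(1+\rho)^2\}},\qquad g''(\rho)=(1-\rho^2)^{-3/2}.$$
Thus $I''/g''$ decreases on $[0,1)$. The monotone form of l'Hôpital's rule, applied twice, shows that $I/g$ decreases on $(0,1]$ to $H(p)$. For feasible $\rho<0$ we have $I''(\rho)\ge I''(|\rho|)$, and hence $I(\rho)\ge I(|\rho|)$. ■

**Lemma 2.** *Suppose that $Ee^{tX}\le e^{b^2t^2/2}$ for all $t$, where $X\sim F$.*

(a) *If $b=1$, then $\kappa(F)>1/2$.*

(b) *If $F$ is log-concave and $b^2\le4/3$, then $\kappa(F)\ge0.5025$.*

**Proof.** Put $u=\sqrt{1-\rho^2}$. The variational formula for relative entropy, applied to the law of $X$ given $X'$, gives $I\ge E(E[X|X'])^2/(2b^2)\ge\rho^2/(2b^2)$. So $I/g\ge(1+u)/(2b^2)$.

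(a) If $\kappa(F)=1/2$, there are pairs with $|\rho|\to1$ and $I\to1/2$. A weak limit has $X'=\pm X$. By lower semicontinuity of $I$, the law $F$ is then discrete with entropy at most $1/2$. But every atom satisfies $P(X=x)e^{x^2}<Ee^{xX}\le e^{x^2/2}$, so the entropy exceeds $EX^2/2=1/2$.

(b) For $u\ge0.34$ the first bound suffices. A standardized log-concave law has differential entropy at least $\log2$ [13], and $X-\rho X'$ has variance $u^2$. Hence $I\ge\frac12\log(2/(\pi eu^2))$, which exceeds $0.52(1-u)$ for $u\le0.34$. ■

Part (a) covers the normal, uniform and symmetric binomial distributions. Part (b) covers Beta$(\alpha,\beta)$ with $\alpha,\beta\ge1$ and $1/3\le\alpha/\beta\le3$, since $b^2=(\alpha+\beta)^2/(4\alpha\beta)$ is admissible by [14].

## 3. The onion method with prescribed marginals

### 3.1. Background results

Let $\mathbb P_\eta$ be the law on $d\times d$ correlation matrices with density $\det(R)^{\eta-1}/c_d(\eta)$. By [2, Section 3.3],
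$$c_d(\eta)=\prod_{k=1}^{d-1}\frac{\pi^{k/2}\,\Gamma(\eta+\frac{d-1-k}2)}{\Gamma(\eta+\frac{d-1}2)}.$$

**Lemma 3.** *For $\eta,\eta_1>0$ there are $C,\theta>0$ such that $\mathbb P_\eta(S)\le d^C\,\mathbb P_{\eta_1}(S)^\theta$ for all $d\ge2$ and all events $S$.*

**Proof.** Write $\eta=\theta\eta_1+(1-\theta)\eta_2$ with $0<\theta<1$ and $\eta_2>0$. Hölder's inequality gives
$$\mathbb P_\eta(S)\le \mathbb P_{\eta_1}(S)^\theta\,c_d(\eta_1)^\theta c_d(\eta_2)^{1-\theta}/c_d(\eta).$$
On compact subsets of $(0,\infty)$ we have $(\log c_d)''\le\sum_{j<d}(\log\Gamma)''(\eta+j/2)=O(\log d)$. The ratio of constants is therefore at most $d^C$. ■

We may thus work with a convenient $\eta$. Put $n=d+2$, and let $A$ be the $d\times n$ matrix whose rows $a_i$ are independent uniform unit vectors. Then $R=AA^T=(r_{ij})$ has law $\mathbb P_{3/2}$ [15, Proposition 4]. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Normalizing the rows of a Gaussian matrix shows that $\|A\|\le6$ outside an event of probability $O(e^{-cd})$.

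An event holds *with overwhelming probability* if it fails with probability $O(d^{-L})$ for every $L$. We write $\alpha\lesssim\beta$ if, for every $\varepsilon>0$, the inequality $|\alpha|\le d^\varepsilon\beta$ holds for large $d$, with overwhelming probability when the quantities are random.

A polynomial $U$ of degree $k$ in any number of independent uniform unit vectors satisfies $\|U\|_p\le(p-1)^{k^2/2}\|U\|_2$ for $p\ge2$. This follows by tensorization from hypercontractivity on the sphere [16]. Consequently, for bounded $k$,
$$U\lesssim\|U\|_2\le C_k\|U\|_1.\tag{1}$$

Let $P_k$ be the Gegenbauer polynomial for the unit sphere of $\mathbb R^n$, normalized by $P_k(1)=1$. Let $h_k\sim n^k/k!$ be the dimension of the space of spherical harmonics of degree $k$. We use the following facts [17].

- The projection on that space has kernel $h_kP_k(a\cdot a')$.
- For a harmonic $Y$ of degree $k$ and a unit vector $e$, $E[Y(a)\mid a\cdot e=t]=P_k(t)Y(e)$. We call this the mean value property.
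- The polynomials $p_k(s)=n^{k/2}P_k(s/\sqrt n)$ have coefficients bounded in $n$, and $p_1(s)=s$, $p_2(s)=n(s^2-1)/(n-1)$.

### 3.2. Restriction of the elliptical density

Let $y$ have the uniform law $\sigma$ on $\{y\in\mathbb R^n:|y|^2=n\}$. Given $A$, the vector $Ay$ has the elliptical density of an onion step. For $n=d+2$ this density is constant on an ellipsoid:
$$p_A(x)=\frac{\mathbf 1\{x^TR^{-1}x<n\}}{\omega_d\,n^{d/2}\sqrt{\det R}},$$
where $\omega_d$ is the volume of the unit ball. Given also $Ay=x$, the vector $y$ has the uniform law $\sigma_{A,x}$ on a circle.

For a uniform unit vector $a$, the variable $a\cdot y$ has density $\varphi(s)=\varphi(0)(1-s^2/n)^{(n-3)/2}$, with $\varphi(0)=(2\pi)^{-1/2}(1+O(1/n))$. For an independent copy $y'$, the *overlap* $q=y\cdot y'/n$ has a law $\varpi$ with density at most $\sqrt n(1-q^2)^{(n-3)/2}$. Given $y,y'$, the pair $(a\cdot y,a\cdot y')$ has density $\varphi(s)\varphi(s')\psi_q(s,s')$, where
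$$\psi_q(s,s')=\frac{n-2}{2\pi n\sqrt{1-q^2}\,\varphi(s)\varphi(s')}\Big(1-\frac{s^2-2qss'+s'^2}{n(1-q^2)}\Big)_+^{(n-4)/2}.$$
For $x\in(-\sqrt n,\sqrt n)^d$ define the random measure $\nu_x=p_A(x)\sigma_{A,x}/\prod_i\varphi(x_i)$.

**Lemma 4.** *For continuous $\Psi$ and $\Lambda$,*
$$E\int\Psi(A,y)\,\nu_x(dy)=E[\Psi(A,y)\mid Ay=x],\tag{2}$$
$$E\iint\Lambda(y\cdot y'/n)\,\nu_x(dy)\nu_{x'}(dy')=\int\Lambda(q)\prod_i\psi_q(x_i,x_i')\,\varpi(dq).\tag{3}$$
*On the right of* (2), *$y\sim\sigma$ and, given $y$, the $a_i$ are independent and uniform subject to $a_i\cdot y=x_i$.*

**Proof.** Conditioning first on $A$, or first on $y$ and $y'$, gives the identities for almost all $x,x'$. Both sides are continuous in $x,x'$ by dominated convergence. On the left, $1/\det R$ is integrable and $P(x^TR^{-1}x=n)=0$. On the right of (3), $\int(1-q^2)^{-d/2}\varpi(dq)=O(\sqrt n)$. ■

Until the end of Section 4 we consider standardized laws $G_1,\dots,G_d$ under the following assumption. Our estimates are uniform over such laws, and $X_i\sim G_i$ are independent.

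**Assumption A.** Each $G_i$ is discrete, with atoms of mass at least $1/N$ lying in $[-T,T]$, where $N\le d^{C}$ and $1\le T=d^{o(1)}$. Moreover $E|X_i|^3\le C$ and $\kappa(G_i)\ge\kappa_0>1/2$.

Put $G=\bigotimes G_i$ and
$$\nu=\sum_xG(x)\nu_x.$$
We write $\nu(\Phi)=\int\Phi\,d\nu$. On the support of $\nu$, the vector $x=Ay$ lies in the support of $G$.

Let $\chi_q(s,s')=q\{2ss'-q(s^2+s'^2)\}/\{2(1-q^2)\}$. For $|s|,|s'|\le T$, the formula for $\psi_q$ gives
$$\psi_q\le(1-q^2)^{-1/2}\exp\{(1-4/n)\chi_q+O(T^4/n)\},\qquad \chi_q\le T^2.\tag{4}$$
It also shows that $\psi_q$ extends analytically to the complex disc $|q|\le1/(2T^2)$, where
$$\psi_q=\exp\{O(T^2|q|+T^4/n)\}.\tag{5}$$

The next lemma is the only place where the index is used.

**Lemma 5.** *There are $c>0$ and a set $\mathcal T$ with $G(\mathcal T^c)\le\exp(-d^{3/4-o(1)})$ such that, for independent $X,X'\sim G$ and $d^{-1/20}\le|q|<1$,*
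$$E\Big[\mathbf 1\{X,X'\in\mathcal T\}\prod_i\psi_q(X_i,X_i')\Big]\le(1-q^2)^{-d/2}\exp(-cd^{9/10}).$$

**Proof.** Put $t=q/(1-q^2)$. By Sinkhorn's theorem [18] there are functions $u_i,u_i'$ such that
$$G_i(s)G_i(s')\exp\{tss'-u_i(s)-u_i'(s')\}$$
is a probability distribution with both marginals $G_i$. Since $u_i(s)=\log E\exp\{tsX_i'-u_i'(X_i')\}$, the oscillation of $u_i$ is at most $2|t|T^2$, and likewise for $u_i'$. If this distribution has correlation $\rho$ and information $I$, then
$$Eu_i+Eu_i'=t\rho-I\le t\rho-\kappa_0g(\rho)\le\sqrt{\kappa_0^2+t^2}-\kappa_0 .$$
With $1/2$ in place of $\kappa_0$, the right side would equal $tq$. Differentiation in $\kappa_0$ shows that it is at most $tq-c_1q^2$, where $c_1>0$ depends only on $\kappa_0$.

Fix $q_1<1$ with $1-q_1\le c_1q_1^2/4$. Take a grid of mesh at most $1/d$ in $[-q_1,q_1]$ that contains the endpoints. Let $\mathcal T$ be the set on which $|x|^2$, and the sums $\sum u_i(x_i)$ and $\sum u_i'(x_i)$ for every grid point, are within $d^{7/8}$ of their means. Hoeffding's inequality gives the bound on $G(\mathcal T^c)$.

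We have $\chi_q=(tss'-u_i-u_i')+u_i+u_i'-tq(s^2+s'^2)/2$, and the exponential of the first term has mean one. Hence, at grid points,
$$E\big[\mathbf 1\{X,X'\in\mathcal T\}\,e^{\sum_i\chi_q(X_i,X_i')}\big]\le\exp\{-c_1dq^2+O(d^{7/8})\}.$$
Moving from $|q|\le q_1$ to the nearest grid point changes the sum by $O(T^2)$. For $q>q_1$,
$$\chi_q=-\frac t2(s-s')^2+\frac{q(s^2+s'^2)}{2(1+q)}\le\chi_{q_1}+\frac{1-q_1}2(s^2+s'^2),$$
and the case $q<-q_1$ is symmetric. The expectation is thus at most $\exp(-c_2d^{9/10})$ throughout the stated range. Now apply (4), using Jensen's inequality for the power $1-4/n$. ■

### 3.3. Approximation by polynomials

A *pinned version* of $G$, or of $\nu$, is obtained by replacing at most three of the $G_i$ by point masses at their atoms. We allow zero replacements. There are $d^{O(1)}$ versions, and each pinned law is at most $N^3G$.

For a given version put $\lambda_{i,k}=E\,P_k(X_i/\sqrt n)$. Then $\lambda_{i,k}\lesssim n^{-k/2}$, and $\lambda_{i,1}=\lambda_{i,2}=0$ if $i$ is not pinned. Let $\Phi(y)=y^{\otimes j}$. By (2) and the mean value property, the component of $\nu(\Phi)$ that is harmonic of degree $k_i$ in each $a_i$ is
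$$\nu_{\mathbf k}(\Phi)=\int\Phi(y)\prod_i\lambda_{i,k_i}h_{k_i}P_{k_i}(a_i\cdot y/\sqrt n)\,\sigma(dy).\tag{6}$$
Let $\nu_{\le D}$ be the sum of these components over $|\mathbf k|=\sum k_i\le D$.

**Lemma 6.** *Given $j$ and $L$, for every sufficiently large fixed $D$ the following holds with probability $1-O(d^{-L})$. For all pinned versions, $\|\nu(\Phi)-\nu_{\le D}(\Phi)\|_F\le d^{-5}$.*

**Proof.** Fix a version and put $\bar\psi_i(q)=E\psi_q(X_i,X_i')$. Two uses of the mean value property give $\int\bar\psi_iP_k\,d\varpi=\lambda_{i,k}^2$. We first show that
$$\bar\psi_i(q)-\sum_{k\le D}h_k\lambda_{i,k}^2P_k(q)\lesssim(|q|+n^{-1/2})^{D+1},\qquad|q|\le d^{-1/20}.\tag{7}$$
By (5), the Taylor polynomial of $\bar\psi_i$ of degree $D$ has error $\lesssim|q|^{D+1}$ in this range. By (4), its error in $L^2(\varpi)$ is $\lesssim n^{-(D+1)/2}$. The sum in (7) is the orthogonal projection of $\bar\psi_i$, so it is at least as close to the Taylor polynomial in $L^2(\varpi)$. The moments of $\sqrt n\,q$ converge to the normal moments. Hence the difference of the two polynomials, written in the variable $\sqrt n\,q$, has coefficients $\lesssim n^{-(D+1)/2}$. This proves (7).

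The $k$th term of the sum in (7) is $\lesssim(|q|+n^{-1/2})^k$. In particular $\bar\psi_i-1\lesssim(|q|+n^{-1/2})^3$ if $i$ is not pinned.

Let $\nu^{\mathcal T}$ be the part of $\nu$ coming from $x\in\mathcal T$. By (2), the remaining part has expected mass at most $N^3G(\mathcal T^c)$. Also $\nu_{\le D}(\Phi)$ is bounded by a power of $d$. Therefore, up to an error $O(\exp(-d^c))$,
$$E\|\nu^{\mathcal T}(\Phi)-\nu_{\le D}(\Phi)\|_F^2=E\|\nu^{\mathcal T}(\Phi)\|_F^2-E\|\nu_{\le D}(\Phi)\|_F^2 .$$
By (3) and (6), the right side equals
$$\int(nq)^j\Big\{E\Big[\mathbf 1\{X,X'\in\mathcal T\}\prod_i\psi_q(X_i,X_i')\Big]-\sum_{|\mathbf k|\le D}\prod_ih_{k_i}\lambda_{i,k_i}^2P_{k_i}(q)\Big\}\varpi(dq).$$

Put $\tau=n^{-3/8}$. The range $|q|>\tau$ contributes $O(\exp(-d^c))$. This is clear for the finite sum, and Lemma 5 gives it for the expectation when $|q|\ge d^{-1/20}$. For $\tau<|q|<d^{-1/20}$ we drop the indicator and use
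$$\prod_i\bar\psi_i\le C\exp(d^{1+o(1)}|q|^3)\le Ce^{nq^2/4}.$$

For $|q|\le\tau$, (5) gives $\prod_i\psi_q\le\exp(d^{5/8+o(1)})$, so the indicator can be removed at a cost $O(\exp(-d^c))$. Expand $\prod\bar\psi_i$ by (7), regarding each remainder as a term of degree $D+1$. What is left in braces is the sum of the products of total degree greater than $D$. Weighting degree $k$ by $n^{k/48}$ bounds its absolute value by
$$Cn^{-D/48}\big(1+d^{o(1)}(n^{1/48}\tau)^3\big)^d=O(n^{-D/48}).$$
The mean square error is thus $O(n^{j-D/48})$. Markov's inequality, applied to this error and to the mass outside $\mathcal T$, and a union bound over the versions finish the proof. ■

## 4. Moments of a separating function

### 4.1. Separating functions and the bias matrix

Let $\mathcal B$ be the space of symmetric $n\times n$ matrices $B$ with $\operatorname{tr}B=0$ and $a_i^TBa_i=0$ for all $i$. We consider functions
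$$Q=y^TBy+v\cdot y+\sum_if_i(x_i),\qquad B\in\mathcal B,\quad Ef_i(X_i)=E\,X_if_i(X_i)=0,\tag{8}$$
where $x=Ay$. Put $w_i^2=E\min(f_i^2,|f_i|)$. We call $Q$ *normalized* if
$$\|B\|_F^2+|v|^2+\sum_iw_i^2=1.$$

Obtain $\tilde f_i$ by clipping $f_i$ to $[-1,1]$ and then subtracting the $L^2(G_i)$ projection on the affine functions. The subtracted function is at most $(1+T)w_i$ in absolute value. For normalized $Q$ it follows that
$$Ef_i\tilde f_i=w_i^2,\qquad E|f_i|,\ E|\tilde f_i|\lesssim w_i,\qquad E|f_i\tilde f_i|,\ E\tilde f_i^2\lesssim w_i^2,\qquad\sup|\tilde f_i|\lesssim1.\tag{9}$$
Let $\tilde Q$ be (8) with $\tilde f_i$ in place of $f_i$.

Let $W_k(a)$ be the symmetric traceless tensor with $\langle W_k(a),y^{\otimes k}\rangle=n^{-k/2}h_kP_k(a\cdot y/\sqrt n)$ for $|y|^2=n$. It is a combination, with bounded coefficients, of tensor products of copies of $a$ and $I/n$. With $\zeta=1/(n+2)$, and up to bounded scalar factors,
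$$W_2(a)\propto aa^T-I/n,\qquad W_3(a)(\cdot,\cdot,e)\propto(a\cdot e)(aa^T-\zeta I)-\zeta(ae^T+ea^T).\tag{10}$$
The numbers $\gamma_i=Ep_3(X_i)$ are bounded. Define the symmetric *bias matrix* $\Delta$ by
$$e^T\Delta e'=18\sum_{i\ne j}\gamma_i\gamma_j\langle W_3(a_i)(\cdot,\cdot,e),W_3(a_j)(\cdot,\cdot,e')\rangle,$$
and let $\Delta_0$ be its orthogonal projection on $\mathcal B$.

**Lemma 7.** (a) *Let $b_i$ be further independent uniform unit vectors. Let $S_i$ be one of $a_ia_i^T-I/n$, $a_ib_i^T$, $b_ia_i^T$, with the same choice for all $i$, and let $S_i'$ be another such choice. The matrix $J$ with entries $\langle S_i,S_j'\rangle$ for $i\neq j$ and zero diagonal satisfies $\|J\|\lesssim d^{-1/4}$.*

(b) *We have $\|\Delta\|,\|\Delta_0\|\lesssim d^{-1/4}$. There is a constant $C_0$ such that $\|\Delta\|_F\le C_0$ with overwhelming probability.*

**Proof.** (a) The covariance operators $\Sigma,\Sigma'$ of the centred matrices $S_i,S_i'$ have norm $O(n^{-2})$. In $E\operatorname{tr}(JJ^T)^2$, the terms with four distinct indices contribute at most $d^4\operatorname{tr}(\Sigma\Sigma')^2=O(d^{-2})$. The other $O(d^3)$ terms are $O(n^{-4})$ each. Now apply (1).

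(b) Let $\Theta$ have entries $r_{ij}^2-1/n$ off the diagonal and zero diagonal. By (a), $\|\Theta\|\lesssim d^{-1/4}$. The $r_{ij}$ with $i<j$ are pairwise independent, so $\|\Theta\|_F^2$ has mean at most 2 and variance $O(d^{-2})$. By (1), $\|\Theta\|_F\le2$ with overwhelming probability.

By (10), the $(i,j)$ term of $\Delta$ is a bounded multiple of
$$\gamma_i\gamma_j\big\{(r_{ij}^2-\zeta+2\zeta^2)a_ia_j^T-2\zeta r_{ij}(a_ia_i^T+a_ja_j^T)+2\zeta^2(r_{ij}I+a_ja_i^T)\big\}.\tag{11}$$
If $\|A\|\le6$, then $\Delta$ is therefore a bounded multiple of $A^T\operatorname{diag}(\gamma)\Theta\operatorname{diag}(\gamma)A$, plus a matrix of Frobenius norm $O(d^{-1/2})$. This gives both bounds on $\Delta$.

Write $\Delta=\Delta_0+\beta_0I+\sum\beta_iS_i$ with $S_i=a_ia_i^T-I/n$. Then $|\beta_0|\le\|\Delta\|$. The Gram matrix of the $S_i$ is $(1-1/n)I+\Theta$, so $\beta=(\beta_1,\dots,\beta_d)$ has length $O(1)$, and
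$$(1-1/n)\beta_i=\langle\Delta,S_i\rangle-(\Theta\beta)_i\lesssim d^{-1/4}.$$
Finally $\|\sum\beta_iS_i\|\le37\max|\beta_i|$. ■

### 4.2. Diagrams

Consider a product of a bounded number of *factors*, each of one of three kinds:

- $y^TBy$, with $B\in\mathcal B$ and $\|B\|_F=O(1)$;
- $v\cdot y$, with $|v|\le1$;
- $\sum f_i(x_i)$ or $\sum\tilde f_i(x_i)$, coming from one normalized $Q$.

We allow at most three factors of the last kind, with $\sum f_i$ occurring at most once. The factors may depend on $A$.

Expand the sums over $i$, and call a selected term $f_i$ or $\tilde f_i$ a *mark* at $i$. Average Lemma 6 over the values pinned at the marked indices. Up to $O(1/d)$, the $\nu$-integral of the product is then the sum, over placements of the marks and over $|\mathbf k|\le D$, of
$$\int(\text{quadratic and linear factors})\prod_ic_i\langle W_{k_i}(a_i),y^{\otimes k_i}\rangle\,d\sigma,\qquad c_i=E\big[p_{k_i}(X_i)\textstyle\prod(\text{marks at }i)\big].$$
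Here $D$ is fixed and as large as the desired probability requires.

The integrand is homogeneous, so its integral is $1+O(1/n)$ times its standard Gaussian expectation, with a factor depending only on the degree. Wick's formula expresses that expectation as a sum over pairings of the tensor slots. Pairings within one $W_k$ vanish, and we discard them. We call each remaining term a *diagram*, and use the following vocabulary.

- A *vertex* is an index that is marked or has $k_i>0$.
- An *edge* is a pair of slots belonging to two vertices.
- A *strand* is a maximal chain of quadratic and linear factors joined by paired slots. It is a *loop* if both its ends lie at one vertex, and *closed* if it meets no vertex.
- A vertex has one *leg* for each strand end at it. It has one more leg if it carries one mark, and two more if it carries several.

Let a vertex have $\ell$ legs and $e$ edges. The coefficient $c_i$ vanishes for unmarked vertices with $k_i\le2$, and for singly marked vertices with $k_i\le1$. We may therefore assume that
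$$\ell+e\ge3\quad\text{unless the vertex has several marks.}\tag{12}$$
Forgetting the indices of the vertices leaves boundedly many *shapes*. The *value* of a shape is the sum of its diagrams over distinct indices. We call a quantity *small* if it is $\lesssim d^{-1/4}$.

**Lemma 8.** *The following hold with overwhelming probability, simultaneously for all choices of the factors.*

(a) *Every shape has value $\lesssim1$, and so does the integral of the product.*

(b) *Up to a small error, the integral is obtained by replacing a subset of the quadratic factors $y^TBy$ by $\langle\Delta,B\rangle$, summing the diagrams without edges on the other factors, and summing over the subsets.*

(c) *A shape without edges has small value if some vertex has at least three legs and lies on a strand that is a loop through a single matrix or contains a matrix of small operator norm.*

**Proof.** *Step 1: legs.* Put $z_i^0=a_i$, and let $z_i^1,\dots,z_i^D$ be auxiliary independent uniform unit vectors. Let $Z^t$ have rows $z_i^t$. Since $Ez_i^tz_i^{tT}=I/n$ for $t\geq1$, the tensor $W_k(a_i)$ is a bounded combination of auxiliary expectations of tensors $z_i^{t_1}\otimes\dots\otimes z_i^{t_k}$.

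Substitute this at every vertex with a leg, and take the auxiliary expectation outside the sum over indices. That sum is always bounded by a power of $d$, so it suffices to bound it with overwhelming conditional probability given $A$. The factors do not depend on the auxiliary vectors. We may assume that all $\|Z^t\|\le6$.

Let $M$ be the product of the matrices on a strand. A closed strand is $O(1)$, because the matrices are traceless with bounded Frobenius norms. A strand between two vertices gives the array $Z^sMZ^{tT}$, and a strand ending in $v$ gives the vector $Z^sMv$. Both have $\ell^2$ norm $O(1)$.

A loop through $B_1,\dots,B_r$ with $r\ge2$ is at most $C|B_1z_i^s||B_rz_i^t|$. This is a product of two vectors, indexed by $i$, of $\ell^2$ norm $O(1)$. A loop through one matrix is $z_i^{sT}Bz_i^t$. It vanishes if $s=t=0$, by the definition of $\mathcal B$. Otherwise, say with $t\ne0$, (1) and $\operatorname{tr}B=0$ show that it is
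$$\lesssim n^{-1/2}\,(|Bz_i^s|+n^{-1/2}),\tag{13}$$
again a product of two such vectors. By (9), marks supply one or two copies of the vector $(w_i)$, up to a factor $\lesssim1$.

Thus every leg belongs to an array of $\ell^2$ norm $O(1)$. Give each vertex with exactly one leg an additional vector of ones, of norm $\sqrt d$. Every index with a leg now occurs in at least two arrays. Sum out these indices one at a time by Cauchy–Schwarz; each step replaces the arrays containing the index by their $\ell^2$ norms in that index. If $V_1$ vertices have exactly one leg, the absolute sum of the leg contributions is $\lesssim d^{V_1/2}$.

For (c), sum out the indicated vertex last. It is then indexed in at least three vectors of $\ell^2$ norm $O(1)$. Either one of them has small supremum, or a matrix inside a loop supplies a small scalar factor. This proves (c).

*Step 2: edges.* Suppose that the shape has $V_0$ vertices without legs and $E_0$ edges. Fix the indices of the vertices with legs. Let $\Gamma$ be the contraction along all edges, multiplied by the coefficients of the vertices without legs and summed over their indices. It does not involve the factors.

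Each term of $\Gamma$ has $L^2$ norm $\lesssim n^{-E_0/2}$. To see this, expand the remaining tensors as in Step 1 and apply Hölder's inequality: each edge becomes an inner product of independent unit vectors. Terms with different sets of indices are orthogonal, since $EW_k(a_i)=0$ for $k\ge1$. By (1), $\Gamma\lesssim d^{(V_0-E_0)/2}$, simultaneously for all the fixed indices.

The value of the shape is therefore $\lesssim d^\xi$, where
$$\xi=\sum_{\text{vertices with }\ell\le1}\Big(\frac12-\frac e4\Big)-\sum_{\text{vertices with }\ell\ge2}\frac e4 .$$
By (12) no vertex contributes a positive amount, which proves (a). The Gaussian normalization $1+O(1/n)$ can now be replaced by 1.

Moreover $\xi\le-1/4$ unless every vertex has either $\ell=1$ and $e=2$, or $\ell\ge2$ and $e=0$. In that remaining case the edges form disjoint cycles on the vertices with one leg, and the bound $\lesssim1$ holds for the sum of absolute values.

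*Step 3: cycles.* A cycle of length at least three has an edge whose endpoints are not joined by a strand, since each of its vertices has only one leg. Fix all indices except the indices $i,j$ of these endpoints. The sum over $i\neq j$ has the form $\sum(z_i^s\cdot z_j^t)U_iU_j'$, where the restrictions from the other indices are absorbed in $U$ and $U'$. It is at most $37|U||U'|$. Steps 1 and 2 allowed $n^{-1/2}d\,|U||U'|$ for the same sum, so the shape is small.

Next consider a cycle of length two whose vertices are not joined by a strand. By (10), each of its vertices is a bounded combination of terms that put one of the matrices of Lemma 7(a), or $I/n^2$, on the two edges, and put $a_i$ or $b_i=z_i^1$ on the strand, if there is one. The sum over the two indices is then $\sum J_{ij}U_iU_j'$. Here $\|J\|$ is small, by Lemma 7(a) or, if $I/n^2$ occurs, because the entries are $O(n^{-2})$. Steps 1 and 2 allowed $|U||U'|$, so this shape is small too.

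There remain cycles of length two joined by a strand, with matrix product $M$. Both vertices are unmarked and of degree three. By (11), the sum over one index, with the other fixed, is $\lesssim d^{-1/2}$. We may therefore drop the requirement that these two indices differ from the other indices of the diagram. The cycle then contributes a constant multiple of $\langle\Delta,M\rangle$.

If $M$ has at least two factors, its trace norm is $O(1)$, so this contribution is small by Lemma 7(b). If $M=B$, there are 36 pairings for each unordered pair of indices, and their total is $\langle\Delta,B\rangle$. This proves (b). ■

### 4.3. The required moments

Put $Q_0=y^T\Delta_0y$ and $s=\|\Delta_0\|_F$, and let $Y\sim N(s^2,2s^2)$.

**Lemma 9.** *Fix a polynomial $h$. The following hold with overwhelming probability, up to small errors in the equalities. First, $\nu(1)=1$. Second, for all normalized $Q$, with $\mu=\langle\Delta,B\rangle$,*
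$$\nu(Q\tilde Q^2)\lesssim1,\tag{14}$$
$$\nu(Q\tilde Q)=2\|B\|_F^2+|v|^2+\sum_iw_i^2+\mu^2,\tag{15}$$
$$\nu(Q\,h(Q_0))=\mu\,E[h(Y)+2h'(Y)].\tag{16}$$

**Proof.** Lemma 8(b) for the empty product gives the claim about $\nu(1)$, and Lemma 8(a) gives (14).

For (15), the diagrams without edges on a single factor vanish, by (12) and $\operatorname{tr}B=0$. On two factors, the closed strands give $2\|B\|_F^2+|v|^2$, and two marks at one vertex give $\sum Ef_i\tilde f_i=\sum w_i^2$. Any other vertex has at least three legs, so two of them come from a loop through a single $B$. Its shape is small by Lemma 8(c). Replacing both factors by $\mu$ gives the last term.

For (16) it suffices to treat $QQ_0^k$. There is at most one mark, so in a diagram without edges every vertex has at least three legs. At most two of these belong to strands or marks that involve $Q$ alone. The vertex therefore lies on a strand containing $\Delta_0$, and its shape is small by Lemmas 7(b) and 8(c).

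Closed strands with three or more matrices are also small, since they contain $\Delta_0$. The linear and additive parts of $Q$ cannot occur in what remains. We are left with single factors, contributing $\mu$ or $\langle\Delta,\Delta_0\rangle=s^2$, and pairs, contributing $2\langle B,\Delta_0\rangle=2\mu$ or $2s^2$. This is Wick's formula for $E[Y'Y^k]$, where $(Y',Y)$ is normal with $EY'=\mu$ and covariance $2\mu$. Gaussian integration by parts gives (16). ■

## 5. The proportion of attainable matrices

### 5.1. Marginals with index above one half

**Lemma 10.** *Under Assumption A, $R\in\mathcal A(G_1,\dots,G_d)$ with overwhelming probability under $\mathbb P_{3/2}$.*

**Proof.** We first choose $h$. If $h$ is the square of a Taylor polynomial of $e^{-u}$ whose degree tends to infinity, then
$$E[h(Y)+2h'(Y)]\to-3Ee^{-2Y}=-3e^{2s^2},$$
uniformly for $s\le C_0$. So we can fix a polynomial $h\ge0$ for which this expectation is at most $-1$ whenever $s\le C_0$. We work on the event of Lemmas 7 and 9.

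Suppose that $R$ is not attainable. The possible pairs of second moment matrix and marginals, for laws on the support of $G$, form a polytope. By strict separation there are a symmetric matrix $M$ and functions $\phi_i$ with $E\phi_i(X_i)=0$ such that
$$x^TMx-\operatorname{tr}(MR)+\sum_i\phi_i(x_i)>0\quad\text{on the support of }G.$$
On the support of $\nu$, the first two terms equal the quadratic form in $y$ of the traceless matrix $A^TMA-\operatorname{tr}(MR)I/n$. Write this matrix as $B+\sum\beta_i(a_ia_i^T-I/n)$ with $B\in\mathcal B$, and add $\beta_i(x_i^2-1)$ to $\phi_i$. Then move the linear parts of the $\phi_i$ into a term $v\cdot y$.

We obtain a function $Q$ of the form (8) that is positive on the support of $\nu$. Since $\nu(1)>0$, the triple $(B,v,f)$ is not zero, and we can rescale $Q$ to be normalized.

Now $\nu(Q)\ge0$ and $\nu(Qh(Q_0))\ge0$. By (16), up to small errors, the first integral is $\mu$ and the second is $\mu$ times a number at most $-1$. Hence $\mu$ is small, and so is $\nu(Q)$. Cauchy–Schwarz for the positive measure $Q\,d\nu$ gives, with (14) and (15),
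$$1-o(1)\le\nu(Q\tilde Q)^2\le\nu(Q)\,\nu(Q\tilde Q^2)\lesssim d^{-1/4}.$$
This is a contradiction for large $d$. ■

We can now prove the main result.

**Theorem 1.** *Let $\mathcal F$ be a family of standardized distributions such that*
$$\inf_{F\in\mathcal F}\kappa(F)>\tfrac12\qquad\text{and}\qquad M_r=\sup_{F\in\mathcal F}\int|x|^r\,dF<\infty\quad\text{for every }r\geq1.$$
*For every $\eta>0$ and $K>0$ there is a constant $C=C(\mathcal F,\eta,K)$ such that, for all $d$ and all $F_1,\dots,F_d\in\mathcal F$,*
$$\mathbb P_\eta\big(R\in\mathcal A(F_1,\dots,F_d)\big)\ge1-Cd^{-K}.$$

**Proof.** By Lemma 3 it suffices to treat $\eta=1$, integer $K$ and large $d$. Put $N=d^{2K+4}$. Write $X_i=F_i^{-1}(U)$ with $U$ uniform, divide $(0,1)$ into $N$ equal cells, and let $Y_i$ be the conditional mean of $X_i$ given the cell.

For every $r$, both $|Y_i|$ and the values of $|X_i|$ on the inner cells are at most $(NM_r)^{1/r}$. The inner cells contribute at most $4(NM_4)^{1/2}/N$ to $E(X_i-Y_i)^2$, and each outer cell at most $(M_4/N)^{1/2}$. Thus $\theta_i^2=EY_i^2=1-O(N^{-1/2})$. Let $G_i$ be the law of $Y_i/\theta_i$.

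Given a pair with both marginals $G_i$ and correlation $\rho$, apply the conditional law of $X_i$ given $Y_i$ independently to its two components. The new pair has marginals $F_i$, correlation $\theta_i^2\rho$ and no greater information. As $g(\theta\rho)/g(\rho)\to1$ uniformly in $\rho$ when $\theta\uparrow1$, we get $\kappa(G_i)\ge(1-o(1))\kappa(F_i)$. So the $G_i$ satisfy Assumption A. By Lemmas 10 and 3, $\mathcal A(G_1,\dots,G_d)$ has overwhelming probability under $\mathbb P_1$.

Take a vector with marginals $G_i$ and correlation matrix $R$, and apply the same conditional laws independently to all components. This gives marginals $F_i$ and correlations $\theta_i\theta_jr_{ij}$. Put $\theta=\min\theta_i$. Independently for each $i$, replace the $i$th component by an independent draw from $F_i$ with probability $1-\theta/\theta_i$. It follows that
$$\theta^2\mathcal A(G_1,\dots,G_d)+(1-\theta^2)I\subset\mathcal A(F_1,\dots,F_d).$$
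This homothety multiplies volume by $\theta^{d(d-1)}=1-O(d^2N^{-1/2})=1-O(d^{-K})$. ■

### 5.2. The threshold for binary variables

**Theorem 2.** *Fix $c>0$ and $\eta>0$. Let $F_i$ be the standardized Bernoulli($p_i$) distribution, where $c\le p_i\le1-c$ and*
$$\frac1d\sum_iH(p_i)\le\frac12-c.$$
*Then $\mathbb P_\eta(R\in\mathcal A(F_1,\dots,F_d))\le Ce^{-c'd}$, where $C,c'>0$ depend only on $c$ and $\eta$.*

**Proof.** By Lemma 3 we may take $\eta=3/2$. Put $\varepsilon=c/3$. We have $E\det R=\prod_{k<d}(1-k/n)=O(n^{5/2}e^{-n})$. Outside an event of exponentially small probability, therefore, $\det R\le e^{-(1-\varepsilon)d}$ and $\|R\|\le36$. We assume both.

Let $\mathcal S$ be the set of points $x$ in the product of the supports for which
$$-\sum_i\log F_i(\{x_i\})\le\sum_iH(p_i)+\varepsilon d\qquad\text{and}\qquad|x|^2\ge(1-\varepsilon)d.$$
Then $|\mathcal S|\le\exp\{(1/2-c+\varepsilon)d\}$.

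Suppose that $X$ attains $R$. On a two-point set every function is affine, so both quantities defining $\mathcal S$ are affine in $X$ with bounded coefficients. Their variances are $O(d)$, and hence $P(X\in\mathcal S)=1-O(1/d)$. Since $EX^TR^{-1}X=d$, Markov's inequality gives $X^TR^{-1}X<(1+\varepsilon)n$ with probability at least $\varepsilon/(1+\varepsilon)$. For large $d$ there is thus $x\in\mathcal S$ with $p_A(z)>0$, where $z=x/\sqrt{1+\varepsilon}$.

For fixed $x\in\mathcal S$, (2) gives
$$Ep_A(z)=\prod_i\varphi(z_i)\le(2\pi)^{-d/2}\exp\{-(1-2\varepsilon)d/2+O(1)\}.$$
Under our bound on the determinant, a positive value of $p_A(z)$ is at least
$$(2\pi e)^{-d/2}\exp\{(1-\varepsilon)d/2-O(\log d)\}.$$
By Markov's inequality, the probability of such a value is at most $\exp\{-d/2+3\varepsilon d/2+O(\log d)\}$. Summing over $\mathcal S$ gives $\exp\{-cd/6+O(\log d)\}$. ■

**Corollary 3.** *Let $p_*=0.1997\ldots$ be the root of $H(p)=1/2$ in $(0,1/2)$, and fix $\eta>0$ and $0<p<1$. The $\mathbb P_\eta$-probability that $R$ is the correlation matrix of $d$ Bernoulli($p$) variables tends to one if $p_*<p<1-p_*$, and to zero if $p<p_*$ or $p>1-p_*$.*

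This follows from Lemma 1 and the two theorems. Since $H(0.2)=0.5004\ldots$, Theorem 1 also applies to arbitrary unequal success probabilities in $[0.2,0.8]$.

## 6. Conclusions

For marginals satisfying the hypotheses of Theorem 1, almost every large correlation matrix belongs to some random vector with exactly those marginals. When a particular construction fails on a substantial proportion of large random matrices, the cause then lies in the construction. For identical binary marginals of entropy below $1/2$, every construction must fail on almost all of them. The constant $1/2$ is the limit of $-\frac1{2d}\log\det R$, the entropy per coordinate that a typical correlation matrix removes from a normal vector.

The condition $\kappa>1/2$ is not necessary for general marginals. Multiplying fair signs by a common random scale attains almost all matrices for any identical symmetric marginals, including ones of small entropy. We have not determined the general criterion, or the behaviour at $p=p_*$. The results are asymptotic, and they give no efficient way of sampling the vector whose existence they establish.
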